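# Extinction of Spreading Processes over Bursty Time-Varying Networks: The Optimal Constant 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact stochastic SIS process on networks whose links switch on and off independently. Let $R$ be the largest column sum of $D^{-1}B\bar A$, where $B$ and $D$ hold the infection and recovery rates and $\bar A$ is the time-averaged adjacency matrix. We consider stationary links of two kinds: renewal links whose on- and off-durations have finite means and nonincreasing hazard rates, which allows exponential and power-law tails, and a class of aggregated Markov links that we call persistent. For such links, $R<1/e$ bounds the expected duration and the expected total infected time of an outbreak from one node. The bounds do not depend on the number of nodes, the switching laws or the switching speeds. When infection rates may differ between nodes, the constant $1/e$ is optimal. When all nodes have the same rates, the optimal constant lies between $1/e$ and $2/e$, although the aggregated static network predicts extinction whenever $R<1$. For persistent links with bounded mixing times we also prove exponential decay and a logarithmic extinction time. Other aggregated Markov links are covered after replacing $\bar A$ by an explicit upper bound.

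## 1 Introduction

On a static network with adjacency matrix $A$, the susceptible–infected–susceptible (SIS) process with infection rate $\beta$ and recovery rate $\delta$ dies out quickly if $\beta/\delta$ is below the reciprocal of the largest eigenvalue of $A$ [1]. Human contacts, however, are intermittent, and their durations have heavy tails [2]. Often only the fraction of time that each pair spends in contact is known. It is therefore important to know how much can be guaranteed from these averages alone.

Ogura and Preciado [3] posed this question for independent links driven by aggregated Markov processes, a class that can approximate arbitrary switching-time distributions. They bounded the epidemic by a switched linear system and derived stability conditions in terms of the averaged matrix $\bar A$. For undirected networks their argument goes through the inequality $E[\eta(BA(0)-D)]<0$, where $\eta$ is the spectral abscissa. This works well when degrees are large. In a sparse random network, however, the largest degree diverges with the number of nodes, and the inequality eventually fails for every fixed $\beta>0$. Recent work on bursty contacts uses approximations and simulations [4], [5].

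Rigorous results for the exact process concern particular families of networks. Bhamidi, Nam, Nguyen and Sly [6] proved that static Galton–Watson trees and configuration models with exponential degree tails have a subcritical phase. The threshold at large mean degree is found in [7], and the subcritical extinction time is studied in [8]. Markovian link updating has been analyzed on the integer line [9], on scale-free networks [10] and on random trees [11]. The extinction arguments in [10] use supermartingales that involve the update rates. For dynamical long-range percolation, Seiler and Sturm conjectured that the critical infection rate is always positive [12, Conjecture 4].

In this paper we give an extinction condition for the exact process that involves only $\bar A$ and the rates of the nodes. It applies to every directed or undirected structure and at all switching speeds, provided that the links are independent, stationary and *admissible*. Admissible links include two-state Markov links and renewal links with finite-mean durations of nonincreasing hazard rate. With homogeneous rates the condition reads

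$$\frac{\beta}{\delta}\times(\text{largest expected degree})<\frac1e .$$

We show that the heterogeneous version of this condition is false for every constant larger than $1/e$. We also show that aggregation can be unsafe in arbitrarily large homogeneous networks. With identically distributed links that mix long and short contacts, a macroscopic outbreak can occur at any fraction above $2/e$ of the aggregated threshold.

The closest earlier argument is that of [6]. On a static tree, its authors forbid a node to recover while a descendant is infected, and obtain the product recursion behind our condition (3). For Poisson trees that recursion already yields the number $1/e$. Reversible processes in which only leaves recover go back to Puha [13], and our cancellation of probability fluxes is in the spirit of partial balance in queueing networks [14]. We show that a bound of this type holds on graphs with cycles under non-Markovian switching, that it can be upgraded to exponential decay, and that its constant is optimal.

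Section 2 introduces the model. Section 3 states the results and Section 4 applies them. Section 5 contains the proofs.

## 2 Preliminaries and Problem Statement

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. Let $\mathcal T_i$ be the set of all trees $T$ whose node set $V_T\subseteq[n]$ contains $i$, with arcs $(u,v)$ oriented away from the root $i$. The one-node tree is included, and $|T|=|V_T|$.

An *aggregated Markov link* is a process $\sigma(t)=g(\theta(t))$, where $g$ takes values in $\{0,1\}$ and $\theta$ is an irreducible finite-state Markov process with generator $Q$ and stationary law $\pi$. A state $a$ is *on* if $g(a)=1$ and *off* otherwise.

### 2.2 The Spreading Process

We set $A_{ji}(t)=1$ if node $i$ can infect node $j$ at time $t$, and $A_{ji}(t)=0$ otherwise, with $A_{ii}=0$. As in [3], there are two versions of the model. In the *edge-independent* version the links are the unordered pairs and $A(t)$ is symmetric. In the *arc-independent* version the links are the ordered pairs. In both, the link processes $\sigma_\ell$ are independent. They are stationary unless stated otherwise, and $\bar A=E[A(0)]$.

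An infected node $i$ recovers at rate $\delta_i>0$. It infects a susceptible node $j$ at rate $\beta_jA_{ji}(t)$. Put $B=\operatorname{diag}(\beta_i)$, $D=\operatorname{diag}(\delta_i)$ and $\bar\delta=\max_i\delta_i$. Let $X(t)$ be the set of infected nodes. When $X(0)=\{i\}$ we write $X^i(t)$, and $\tau_i$ denotes the extinction time.

We use the graphical construction [15]. Node $i$ carries a Poisson process of recovery marks of rate $\delta_i$. Each ordered pair $(i,j)$ carries a Poisson process of arrows of rate $\beta_j$, and an arrow at time $t$ is usable if $A_{ji}(t)=1$. Infection travels forward in time along paths that follow usable arrows and avoid recovery marks. Thus $X(t)$ is increasing in the initial set and in the trajectory of each link.

### 2.3 Admissible Links

**Definition 2.1.** An aggregated Markov link is *persistent* if, for every off-state $a$ and every on-state $b$, copies $\theta^a$ and $\theta^b$ started from these states can be coupled so that $g(\theta^a(t))\le g(\theta^b(t))$ for all $t\ge0$.

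Constant links and two-state Markov links are persistent.

**Definition 2.2.** A *bursty renewal link* is a stationary alternating renewal process whose on- and off-durations are independent and positive, with finite means and log-convex survival functions (that is, nonincreasing hazard rates). A link is *admissible* if it is persistent or is a bursty renewal link.

The permitted durations include finite-mean mixtures of exponentials, Weibull laws with shape at most one, and the power laws $\Pr(Y>t)=(1+t/t_*)^{-\alpha}$ with $\alpha>1$. Different links may have different laws.

The *Coxian link* of [3] has on-states $c_1,\dots,c_k$, off-states $d_1,\dots,d_m$, and transitions

$$c_i\xrightarrow{p_i}c_{i+1},\qquad c_i\xrightarrow{q_i}d_1,\qquad d_j\xrightarrow{r_j}d_{j+1},\qquad d_j\xrightarrow{s_j}c_1 .$$

**Proposition 2.3.**

1. A Coxian link with $q_1\ge\dots\ge q_k$ and $s_1\ge\dots\ge s_m$ is persistent.
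2. Every bursty renewal link $\sigma$ can be coupled with stationary persistent links $\sigma^{(N)}$ so that $E\int_0^H|\sigma^{(N)}-\sigma|\,dt\to0$ for every $H<\infty$.
3. Let $\sigma$ be any stationary aggregated Markov link with at least one off-state. For an on-state $b$, let $u_b=\max_{a\text{ off}}Q(a,b)$, and let $m_b$ be the mean time to switch off from $b$. Then $\sigma$ can be coupled below a stationary persistent link whose on-probability is at most $\sum_bu_bm_b$.

*Proof.* See Subsection 5.1. ∎

### 2.4 Problem Statement

On a finite network the epidemic always dies out eventually, so we look for bounds that are uniform in $n$. Define

$$R=\max_i\sum_j\frac{\beta_j\bar A_{ji}}{\delta_j}. \tag{1}$$

This number bounds the spectral radius of $D^{-1}B\bar A$, so the aggregated static network predicts extinction whenever $R<1$. If the rates are homogeneous and all expected degrees are equal, then $R=\beta\eta(\bar A)/\delta$.

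Our question is the following. *Below what value of $R$ is an outbreak from one node guaranteed to stay small, whatever the size of the network and whatever the admissible switching laws?*

## 3 Extinction of Spreading Processes in Random Graph Processes

### 3.1 Conditions Independent of the Switching Laws

The weight of a tree $T\in\mathcal T_i$ is

$$W(T)=\prod_{v\in V_T}\frac1{\delta_v}\prod_{(u,v)\in T}\beta_v\bar A_{vu}.$$

**Theorem 3.1.** Suppose that all links are admissible. Let $\phi$ be a nondecreasing function on the subsets of $[n]$ with $\phi(\emptyset)=0$. Then

$$E\int_0^\infty\phi(X^i(t))\,dt\le\sum_{T\in\mathcal T_i}W(T)\,\phi(V_T). \tag{2}$$

*Proof.* See Subsection 5.2. ∎

The right-hand side of (2) depends on the links only through $\bar A$. It can be controlled by $n$ inequalities in $n$ unknowns.

**Theorem 3.2.** Suppose that all links are admissible, and that $x_1,\dots,x_n>0$ and $z\ge1$ satisfy

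$$\delta_ix_i\ge\prod_j\bigl(1+z\beta_j\bar A_{ji}x_j\bigr),\qquad i\in[n]. \tag{3}$$

Then $E[\tau_i]\le x_i$. If $z>1$, then also $E\int_0^\infty|X^i(t)|\,dt\le x_iz/(z-1)$.

In particular, if $0<R<1/e$, then (3) holds with $x_i=e/\delta_i$ and $z=1/(eR)$, and

$$E[\tau_i]\le\frac e{\delta_i},\qquad E\int_0^\infty|X^i(t)|\,dt\le\frac{e}{\delta_i(1-eR)}. \tag{4}$$

*Proof.* See Subsection 5.2. ∎

Every infection ends in a recovery. Hence the expected number of infections, counting repetitions, is at most $\bar\delta$ times the second bound in (4).

**Remark 3.3.** By Proposition 2.3(3) and monotonicity, both theorems hold for arbitrary aggregated Markov links if the entry of $\bar A$ for each nonpersistent link is replaced by $\min(1,\sum_bu_bm_b)$.

For a Coxian link with mean durations $m_{\rm on}$ and $m_{\rm off}$, the sum equals $m_{\rm on}\max_js_j=\kappa\bar A_{ji}/(1-\bar A_{ji})$, where $\kappa=m_{\rm off}\max_js_j$. The new entry is then at most $(1+\kappa)\bar A_{ji}$. The factor $1+\kappa$ depends neither on the law of the on-durations nor on the time scale of the off-durations.

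### 3.2 Exponential Decay

Suppose now that all links are persistent. We call $t_0>0$ a *mixing time* if, for every link $\ell$ and all states $a,b$,

$$\Pr(\theta_\ell(t_0)=b\mid\theta_\ell(0)=a)\ge\tfrac12\pi_\ell(b). \tag{5}$$

A two-state link with switching rates $q$ and $r$ satisfies (5) whenever $t_0\ge(\log2)/(q+r)$.

**Theorem 3.4.** Suppose that all links are persistent with mixing time $t_0$, and that (3) holds with $z>1$. Let

$$C=\Bigl(\frac z{z-1}\Bigr)^2\max_ix_i,\qquad\gamma=\frac1{2C(1+4\bar\delta t_0)}.$$

Then $E|X^i(t)|\le2\bar\delta Ce^{-\gamma t}$ for all $i$ and $t$. Moreover, for every initial infected set and all initial link states, the extinction time $\tau$ satisfies

$$E[\tau]\le\gamma^{-1}\log(1+n^3).$$

*Proof.* See Subsection 5.3. ∎

Thus slow switching lowers the guaranteed decay rate, but does not shrink the range of infection rates covered.

### 3.3 Optimality of the Constant

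We say that a sequence of networks with $n\to\infty$ has *macroscopic outbreaks* if there is $c>0$ such that, in each network, the epidemic started from a suitable single node reaches at least $cn$ nodes with probability at least $c$. With admissible links and unit recovery rates, (4) excludes this when $\sup R<1/e$.

**Theorem 3.5.** Let $\delta_i=1$ for all $i$.

1. For every $R_0>1/e$ there is a sequence of edge-independent networks with $R\le R_0$ that has macroscopic outbreaks. Each link is either absent or a two-state Markov process, and the rates $\beta_i$ belong to a fixed finite set.
2. For every $R_0>2/e$ there are $\beta>0$ and a sequence of edge-independent networks with $\beta_i=\beta$ and $R=\beta\eta(\bar A)\le R_0$ that has macroscopic outbreaks. In each network, all $\binom n2$ links are persistent and identically distributed.

In both cases the mixing time is bounded uniformly in $n$.

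*Proof.* See Subsection 5.4. ∎

The answer to the question in Subsection 2.4 is therefore exactly $1/e$. If we restrict to homogeneous rates, it lies in $[1/e,2/e]$.

## 4 Illustrative Examples

**Example 4.1 (Sparse edge-Markovian graphs).** Let all links be two-state processes with on-probability $c/(n-1)$ and mixing time $t_0$, and let the rates be homogeneous. Each snapshot is an Erdős–Rényi graph. Its largest eigenvalue is at least the square root of its largest degree, which diverges with $n$. Hence the inequality $E[\eta(\beta A(0)-\delta I)]<0$ fails for large $n$.

In contrast, for any fixed value of $\beta c/\delta<1/e$, Theorem 3.4 gives an expected extinction time $O((\delta^{-1}+t_0)\log n)$. Some dependence on $t_0$ is necessary, because on the frozen graph with $c>1$ the extinction time is polynomial in $n$ even for small $\beta$ [8].

**Example 4.2 (Dynamical long-range percolation).** On a countable set of nodes, let each pair $\{u,v\}$ be refreshed at its own positive rate and be open with probability $p_{uv}$ after a refresh. Start the links in equilibrium. The epidemic is the increasing limit of its restrictions to finite sets, so (4) holds by monotone convergence. The critical infection rate therefore satisfies

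$$\beta_c\ge\frac{\delta}{e\,\sup_u\sum_vp_{uv}}.$$

The denominator is finite under the assumptions of [12] (see Remark 1.1 there). This yields Conjecture 4 of [12], with a bound that does not involve the refresh rates.

**Example 4.3 (Containment).** Designing interventions on time-varying networks is proposed as future work in [3]. Introduce variables $y_{ij}$ and rewrite (3) as

$$(1+z\beta_j\bar A_{ji}x_j)\,y_{ij}^{-1}\le1,\qquad\delta_i^{-1}x_i^{-1}\prod_jy_{ij}\le1 .$$

For fixed $z$ these are posynomial constraints in $(\beta,\delta,x,y)$. Minimizing a posynomial cost under these constraints and $x_i\le x_*$ is a geometric program, as in the static design of [16]. Every feasible point guarantees $E[\tau_i]\le x_*$ for all admissible switching laws with average $\bar A$.

## 5 Proofs of Main Results

### 5.1 Proof of Proposition 2.3

*Part 1.* This is a finite-state form of the classical monotonicity of renewal processes with decreasing failure rate [17]. Order the states as $d_m<\dots<d_1<c_1<\dots<c_k$. Two copies in the same state move together. Copies in different states move independently, with two exceptions.

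- From $c_i<c_{i'}$, both jump to $d_1$ at rate $q_{i'}$, and the lower copy jumps there alone at rate $q_i-q_{i'}$.
- From $d_j<d_{j'}$, both jump to $c_1$ at rate $s_j$, and the upper copy jumps there alone at rate $s_{j'}-s_j$.

These moves preserve the order. So do the jumps $c_i\to c_{i+1}$ and $d_j\to d_{j+1}$, which are between adjacent states. If one copy is on and the other is off, a switch leads to the lowest on-state or the highest off-state, and again preserves the order. Hence the link is persistent.

*Part 2.* Let $Y$ be one of the two durations, and put

$$h_i=\Pr\bigl(Y\le i/N\mid Y>(i-1)/N\bigr).$$

By log-convexity, $h_i$ is nonincreasing and lies in $(0,1)$. Take $k$ Coxian phases with exit rates $Nh_i$ and, for $i<k$, advance rates $N(1-h_i)$. The resulting duration is a sum of $J_k$ independent exponentials of rate $N$, where $J_k$ has discrete hazard $h_{\min(i,k)}$.

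We can couple $J_k\le\lceil NY\rceil$, with equality when $\lceil NY\rceil\le k$. If $k=k(N)$ grows fast enough, the Coxian duration therefore converges to $Y$ in $L^1$. Treating both durations in this way gives links $\sigma^{(N)}$ that are persistent by Part 1.

A stationary alternating renewal process is built from independent cycles by size-biasing the first cycle and placing the time origin uniformly in it. Convergence in $L^1$ implies weak convergence of the size-biased cycle. By Skorokhod's representation we may assume that all switching times converge almost surely. Bounded convergence gives the claim.

*Part 3.* Let $U$ be the set of on-states. Define a Markov process $Z(t)\subseteq U$ by the following Poisson clocks.

- For $b\in U$, a clock of rate $u_b$ adds $b$ to $Z$.
- For $b\in U$ and $b'\ne b$, a clock of rate $Q(b,b')$ replaces $Z$ by $((Z\setminus\{b\})\cup\{b'\})\cap U$, provided that $b\in Z$.

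The empty set is reachable from every state, so $Z$ is irreducible on the states reachable from $\emptyset$. Every update preserves inclusion. Hence the link $1\{Z\ne\emptyset\}$ is persistent.

While $\theta\in U$, drive $\theta$ by the clocks of the second kind. From an off-state $a$, let it jump to $b\in U$ with probability $Q(a,b)/u_b$ when the clock adding $b$ rings. Jumps between off-states use separate clocks. The property "$\theta\notin U$ or $\theta\in Z$" is preserved, so it holds under a stationary law of the pair.

Finally, every element of $Z$ is the position of an added particle. Particles are added at $b$ at rate $u_b$ and stay in $U$ for a mean time $m_b$. Therefore $\Pr(Z\neq\emptyset)\le E|Z|\le\sum_bu_bm_b$. ∎

### 5.2 Proof of Theorems 3.1 and 3.2

Assume first that all links are persistent. Write $\theta=(\theta_\ell)_\ell$, and let $E_\pi$ denote expectation over $\theta$ under $\bigotimes_\ell\pi_\ell$. The pair $(X,\theta)$ is a finite Markov process with generator $\mathcal L=\mathcal L_0+\sum_\ell Q_\ell$. Here $Q_\ell$ acts on the coordinate $\theta_\ell$, and

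$$\mathcal L_0F(S,\theta)=\sum_{u\in S,\,v\notin S}\beta_vA_{vu}(\theta)\,\nabla_vF(S\cup\{v\},\theta)-\sum_{v\in S}\delta_v\,\nabla_vF(S,\theta),$$

with $\nabla_vF(S,\theta)=F(S,\theta)-F(S\setminus\{v\},\theta)$.

Let $W_\theta(T)$ be the weight of $T$ with $A(\theta)$ in place of $\bar A$. Distinct arcs of a tree use distinct links, so $E_\pi[W_\theta(T)]=W(T)$.

For a bounded measurable function $h\ge0$ and $\phi$ as in Theorem 3.1, define

$$F(S,\theta)=\int_0^\infty h(t)\,E_{S,\theta}[\phi(X(t))]\,dt. \tag{6}$$

The integrand decays exponentially, because the chain is finite and can reach $\{X=\emptyset\}$ from every state.

**Lemma 5.1.** For $F$ as in (6) and every $i$,

$$E_\pi[F(\{i\},\theta)]\le\sum_{T\in\mathcal T_i}E_\pi\bigl[W_\theta(T)\,(-\mathcal LF)(V_T,\theta)\bigr].$$

*Proof.* We treat the epidemic and the switching separately.

Fix $\theta$. Attaching an arc $(u,v)$ to $T$ gives a bijection between the triples $(T,u,v)$ with $u\in V_T$ and $v\notin V_T$, and the pairs $(T',v)$ in which $v\neq i$ is a leaf of $T'\in\mathcal T_i$. Under this bijection,

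$$W_\theta(T)\,\beta_vA_{vu}(\theta)=W_\theta(T')\,\delta_v .$$

Hence, in $\sum_TW_\theta(T)\mathcal L_0F(V_T,\theta)$, the infection terms cancel exactly against the recovery terms of non-root leaves. The remaining recovery terms are nonpositive, since $F$ is increasing in $S$. The one that belongs to the one-node tree equals $-F(\{i\},\theta)$. Thus

$$\sum_TW_\theta(T)\,\mathcal L_0F(V_T,\theta)\le-F(\{i\},\theta). \tag{7}$$

Next we show that, for every $T$ and $\ell$,

$$E_\pi\bigl[W_\theta(T)\,Q_\ell F(V_T,\theta)\bigr]\le0. \tag{8}$$

Fix all coordinates other than $\theta_\ell=a$, drop the index $\ell$, and write $f(a)=F(V_T,\theta)$. The weight has the form $w_0+w_1g(a)$ with $w_1\ge0$. The constant $w_0$ contributes nothing, because $\pi Q=0$. The same identity gives

$$\sum_{a\text{ on}}\pi(a)\,Qf(a)=\sum_{a\text{ on},\,b\text{ off}}\pi(a)Q(a,b)f(b)-\sum_{a\text{ off},\,b\text{ on}}\pi(a)Q(a,b)f(b).$$

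The coefficients in the two sums are nonnegative and have the same total, since a stationary link switches on and off equally often. By persistence and the graphical construction, every value of $f$ at an off-state is at most every value at an on-state. The difference is therefore nonpositive, which proves (8).

Averaging (7) and adding (8) over all $T$ and $\ell$ proves the lemma. ∎

*Proof of Theorem 3.1.* For persistent links, take $h=1$. Then $-\mathcal LF=\phi$, and Lemma 5.1 is exactly (2).

In general, approximate each bursty renewal link independently as in Proposition 2.3(2), and keep the same marks and arrows. The original and approximating epidemics agree on $[0,H]$ unless an arrow falls at a time when the corresponding links differ. The probability of this event tends to zero. The on-probabilities also converge, and the right-hand side of (2) is a polynomial in them. Hence (2) holds with the integral restricted to $[0,H]$. Now let $H\to\infty$. ∎

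*Proof of Theorem 3.2.* Let $Z_i^{(k)}$ be the sum of $z^{|T|-1}W(T)$ over the trees in $\mathcal T_i$ of height at most $k$. Then $Z_i^{(0)}=1/\delta_i\le x_i$. Decompose a tree at its root, and drop the requirement that the branches be disjoint. This gives

$$Z_i^{(k+1)}\le\frac1{\delta_i}\prod_j\bigl(1+z\beta_j\bar A_{ji}Z_j^{(k)}\bigr).$$

By (3) and induction,

$$\sum_{T\in\mathcal T_i}z^{|T|-1}W(T)\le x_i. \tag{9}$$

Taking $\phi(S)=1\{S\ne\emptyset\}$ in (2) gives $E[\tau_i]\le x_i$. For $z>1$ and $k\ge1$ we have

$$k\le z^{k-1}\frac z{z-1},\qquad k^2\le z^{k-1}\Bigl(\frac z{z-1}\Bigr)^2. \tag{10}$$

Indeed, by the arithmetic–geometric mean inequality,

$$kz^{-(k-1)/2}\le\sum_{j=0}^{k-1}z^{-j}\le\frac z{z-1},$$

and both bounds follow. Taking $\phi(S)=|S|$ and using (9) and (10) gives the second claim.

Finally, with $x_j=e/\delta_j$ and $z=1/(eR)$, the product in (3) is at most $\exp(zeR)=e$. ∎

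### 5.3 Proof of Theorem 3.4

Fix $H<\infty$, and define $F$ by (6) with $\phi(S)=|S|$ and $h(t)=e^{\gamma\min(t,H)}$. Let $M=\max_iE_\pi[F(\{i\},\theta)]$, which is finite. Since $h(0)=1$ and $h'\le\gamma h$, integration by parts gives

$$-\mathcal LF\le\phi+\gamma F. \tag{11}$$

Also $C\ge1/\bar\delta$, so $\gamma\le1/(8t_0)$.

The next lemma shows that conditioning on a set of links costs only a polynomial factor.

**Lemma 5.2.** Let $\mathcal K$ be a set of links with both endpoints in $S$. Start these links in arbitrary states, and start all other links independently in equilibrium. Then

$$E[F(S,\theta)]\le|S|\,(1+4\bar\delta t_0|\mathcal K|)\,M.$$

*Proof.* By (5), each link $\ell\in\mathcal K$ can be constructed so that, at each positive multiple of $t_0$, its state is drawn afresh from $\pi_\ell$ if an independent fair coin shows heads. The trajectory between these times is filled in by Markov bridges. Let $\zeta_\ell$ be the time of the first head, and let $\zeta=\max_\ell\zeta_\ell$, with $\zeta=0$ if $\mathcal K$ is empty. Since $\Pr(\zeta_\ell>s)\le2\cdot2^{-s/t_0}$,

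$$E\int_0^\zeta e^{\gamma s}\,ds\le|\mathcal K|\,\frac{2t_0}{\log2-1/8}\le4t_0|\mathcal K|. \tag{12}$$

Condition on the times $\zeta_\ell$. After time $\zeta$, all links are independent and stationary. We can therefore construct a stationary network $A'$ with independent links that differs from $A$ only on the links of $\mathcal K$ before time $\zeta$.

Consider an infection path for $A$ from $S\times\{0\}$ to $(j,t)$. Let $(v,s')$ be its last visit to $S$ up to time $\min(t,\zeta)$. After that visit the path uses no link of $\mathcal K$ before $\zeta$, so the rest of it is a path for $A'$. Let $s$ be the last recovery mark at $v$ before $s'$, or $0$ if there is none. Then $j$ is infected at time $t$ in the epidemic on $A'$ started from $v$ just after time $s$.

Consequently, $X$ is covered by single-node epidemics on $A'$. These start from each $v\in S$ at time $0$ and at each recovery mark of $v$ in $(0,\zeta]$. Since $h(s+t)\le e^{\gamma s}h(t)$, stationarity shows that an epidemic started at time $s$ contributes at most $e^{\gamma s}M$ in expectation. The marks at each node have rate at most $\bar\delta$, so (12) completes the proof. ∎

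*Proof of Theorem 3.4.* Weighting by $W_\theta(T)$ amounts to conditioning the links of $T$ to be on. Lemma 5.2 therefore gives

$$E_\pi[W_\theta(T)F(V_T,\theta)]\le W(T)\,|T|^2(1+4\bar\delta t_0)M.$$

By (9) and (10), $\sum_TW(T)|T|^2\le C$. Lemma 5.1 and (11) now yield

$$M\le C+\gamma\,C(1+4\bar\delta t_0)M=C+M/2 .$$

Hence $M\le2C$. Letting $H\to\infty$, we obtain

$$\int_0^\infty e^{\gamma t}E|X^i(t)|\,dt\le2C .$$

Because $E|X^i(t+s)|\ge e^{-\bar\delta s}E|X^i(t)|$, this integral is at least $e^{\gamma t}E|X^i(t)|/\bar\delta$ for each $t$. This proves the first claim.

For the second claim, apply Lemma 5.2 with $S=[n]$ and with $\mathcal K$ the set of all links, and let $H\to\infty$. From any initial state,

$$\frac{E[e^{\gamma\tau}]-1}{\gamma}\le E\int_0^\infty e^{\gamma t}|X(t)|\,dt\le2Cn^3(1+4\bar\delta t_0)=\frac{n^3}\gamma .$$

Jensen's inequality finishes the proof. ∎

### 5.4 Proof of Theorem 3.5

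Both constructions combine two kinds of contact. Rare long contacts form small trees in which the infection stays for a long time, and brief contacts carry it from one tree to another. We first compute how long a tree holds the infection.

**Lemma 5.3.** Let $T$ be a static undirected tree with $k$ nodes and root $o$. Let the recovery rates be $1$, and let $u$ infect each neighbor $v$ at rate $La_{uv}$, where the $a_{uv}>0$ are fixed. Let $G_T(L)$ be the expected total time for which $o$ is infected, starting from $\{o\}$. Then

$$\liminf_{L\to\infty}\frac{G_T(L)}{L^{k-1}}\ge\prod_{\{u,v\}\in T}\Bigl(\frac1{a_{uv}}+\frac1{a_{vu}}\Bigr)^{-1}.$$

*Proof.* The case $k=1$ is immediate, so let $k\ge2$. Write $V=V_T$, and set $a_{uv}=0$ for nonadjacent nodes. For $\emptyset\ne S\subsetneq V$, put $c(S)=\sum_{u\in S,v\notin S}a_{uv}>0$. In state $S$, the next jump is the recovery of a specified infected node with probability $1/(|S|+Lc(S))$.

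It follows that the process reaches $V$ with probability $1-O(1/L)$. Once it is there, its expected total time in $V$ is $1/\omega$, where

$$\omega=\sum_{v\in V}\Pr\nolimits_{V\setminus\{v\}}(\text{hit }\emptyset\text{ before }V).$$

A trajectory counted in $\omega$ with $j$ infections has $k-1+j$ recoveries. There are at most $2^{k-1+2j}$ patterns of up and down steps. Each has probability at most $(C'/L)^{k-1+j}$, with $C'$ independent of $L$ and $j$. The trajectories with $j\ge1$ therefore contribute $O(L^{-k})$, and

$$L^{k-1}\omega\to\Omega:=\sum_{\text{orderings of }V}\ \prod_{j=1}^{k-1}\frac1{c(S_j)},$$

where $S_j$ is the set left after removing the first $j$ nodes of the ordering.

To evaluate $\Omega$, fix $t_o=0$ and consider

$$I=\int_{\mathbb R^{k-1}}\exp\Bigl(-\sum_{u,v}a_{uv}\max(t_u-t_v,0)\Bigr)\prod_{v\ne o}dt_v .$$

On the region where the $t_v$ are in a given increasing order, use the consecutive gaps $y_1,\dots,y_{k-1}$ as coordinates. The Jacobian is one and the exponent is $-\sum_jc(S_j)y_j$. Hence $I=\Omega$.

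Alternatively, use the differences $t_u-t_v$ along the edges of the tree as coordinates. The Jacobian is again one, and the integral factorizes as $I=\prod_{\{u,v\}\in T}(1/a_{uv}+1/a_{vu})$. ∎

Given $\varepsilon$, $L$ and $N$, a *fast process* is a stationary two-state Markov process with on-probability $p=\varepsilon/(NL)$ whose two switching rates sum to $L$.

**Lemma 5.4.** Let $O$ be a fixed set of times with Lebesgue measure $|O|\le N/\varepsilon$. Consider a fast process and an independent Poisson process of arrows of rate $L$. With probability at least $\varepsilon|O|/(4N)$, some arrow falls in $O$ while the fast process is on.

*Proof.* Let $Y$ be the number of such arrows, so that $\mu:=E[Y]=\varepsilon|O|/N\le1$. The fast process is on at both $s$ and $s'$ with probability at most $p^2+pe^{-L|s-s'|}$. Hence $E[Y^2]\le\mu+\mu^2+2\mu\le4\mu$. The Cauchy–Schwarz inequality gives $\Pr(Y\ge1)\ge\mu/4$. ∎

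*Construction for Part 1.* Choose $\varepsilon\in(0,1/2)$ and $J\ge1$ so that, with $\alpha=R_0-\varepsilon$,

$$\rho:=\frac{\alpha J}{J+1}>\frac1e .$$

For $d\ge2$, the minimum of $(1+\rho y/d)^d/y$ over $y>0$ is $\rho(d/(d-1))^{d-1}$, which tends to $\rho e>1$. Fix an integer $d\ge\max(2,J\alpha/\varepsilon)$ for which this minimum exceeds one. The sequence defined by $y_0=1$ and $y_{k+1}=(1+\rho y_k/d)^d$ then diverges. Fix $K$ with $y_K>32/\varepsilon$.

Take $N$ *core* nodes, and join each pair of them by a fast process. Attach to each core node its own complete $d$-ary tree of depth $K$. A node at depth $k\ge0$ has infection rate $LJ^{-k}$. For $k\ge1$, the link to its parent is a *slow* two-state process with on-probability $\alpha J^k/(dL)$ and switch-off rate $\nu$. All other links are absent.

In the sum (1), the children of a node contribute at most $\alpha$. Its parent contributes $J\alpha/d\le\varepsilon$. A core node has no parent, and its fast links contribute at most $\varepsilon$. Thus $R\le R_0$.

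Let $\mathcal C$ be the component of a core node formed by the slow links that are on at a given time. As $L\to\infty$, the probability that $\mathcal C=T$ is asymptotic to the product of the on-probabilities of the links of $T$. By Lemma 5.3, a link whose lower end has depth $k$ contributes the factor

$$\frac{\alpha J^k}{dL}\cdot\frac L{J^k+J^{k-1}}=\frac\rho d$$

to our lower bound on $\Pr(\mathcal C=T)\,G_T(L)$. Summing over the subtrees that contain the core node gives

$$\liminf_{L\to\infty}E[G_{\mathcal C}(L)]\ge\sum_T(\rho/d)^{|T|-1}=y_K>32/\varepsilon . \tag{13}$$

*Construction for Part 2.* Choose $\varepsilon\in(0,1/2)$ so that, with $\alpha=R_0-\varepsilon$, we have $\rho:=(1-\varepsilon)\alpha/2>1/e$. By Stirling's formula we can fix $K$ with

$$\sum_{k=1}^K\frac{k^{k-2}}{(k-1)!}\,\rho^{k-1}>32/\varepsilon . \tag{14}$$

Now all $N=n$ nodes are core nodes, and $\beta=L$. Each pair carries a fast process and an independent slow two-state process, with on-probability $\alpha/(nL)$ and switch-off rate $\nu$. The link is on when either process is on. Its only off-state is the state in which both are off, so coupling the two processes separately shows that it is persistent. Moreover, $R=\beta\eta(\bar A)\le\alpha+\varepsilon=R_0$.

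Let $\mathcal C$ be the slow component of a node $i$, at a given time, inside a set consisting of $i$ and $\lceil(1-\varepsilon)n\rceil$ other nodes. We discard $\mathcal C$, and set $G_{\mathcal C}=0$, unless it is a tree with at most $K$ nodes. By Cayley's formula, as $n\to\infty$ the probability that $\mathcal C$ is a tree with $k$ nodes tends to

$$\frac{k^{k-2}}{(k-1)!}\Bigl(\frac{2\rho}L\Bigr)^{k-1}e^{-2\rho k/L}.$$

By Lemma 5.3, each of the finitely many tree shapes satisfies $G_T(L)\ge(1-o(1))(L/2)^{k-1}$ as $L\to\infty$. Thus (14) gives $\liminf_{L\to\infty}\liminf_{n\to\infty}E[G_{\mathcal C}(L)]>32/\varepsilon$.

*Choice of the remaining parameters.* In either construction, fix $L$ large. Then fix $H$ so that, for all large $N$, the mean of $G_{\mathcal C}$ still exceeds $32/\varepsilon$ when only the first $H$ units of time are counted. Finally, fix $\nu>0$ so small that, given any undiscarded $\mathcal C$, its slow processes all stay on for time $H$ with probability at least $1/2$. None of these constants depends on $N$, so the mixing time is bounded.

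Suppose that a core node $i$ is infected at time $t_i$, and take $\mathcal C$ at that time. If $\mathcal C$ is not discarded and its slow processes stay on during $[t_i,t_i+H]$, run the epidemic from $(i,t_i)$ along the edges of $\mathcal C$ only. Let $O_i$ be the set of times in this interval at which it keeps $i$ infected. In all other cases put $O_i=\emptyset$. For a fixed $t_i$, our choices give

$$|O_i|\le H,\qquad E|O_i|>16/\varepsilon .$$

*Exploration.* Start with one core node, which is marked and placed in a queue with $t_i=0$. While the queue is nonempty and at most $\varepsilon N/2$ core nodes are marked, remove a node $i$ from the queue and do the following.

1. Reveal $\mathcal C$ and $O_i$. In Part 1 this uses only the tree attached to $i$. In Part 2 we search among $\lceil(1-\varepsilon)n\rceil$ unmarked nodes, abandon the search if $\mathcal C$ reaches $K+1$ nodes, and mark every node found.
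2. For each unmarked core node $j$, look for an arrow from $i$ to $j$ at a time in $O_i$ when their fast process is on. If there is one, mark $j$ and add it to the queue, with $t_j$ the first such time.

Every queued node $j$ is infected at time $t_j$ in the true epidemic. Each step inspects only recovery marks, arrows and switching processes that no earlier step has inspected. These are stationary and independent of $t_i$. Hence, given the earlier steps, $|O_i|$ always has the same law.

For large $N$, at least $N/2$ core nodes are unmarked in step 2. By Lemma 5.4, the number of nodes added to the queue dominates a mixed binomial variable with parameters $\lceil N/2\rceil$ and $\varepsilon|O_i|/(4N)$. This variable has mean greater than $2$, and its second moment is bounded uniformly in $N$. By the second moment method, the Galton–Watson process with this offspring law survives with probability bounded away from zero.

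With at least that probability, the exploration ends with more than $\varepsilon N/2$ marked core nodes. Each queued node accounts for at most $K+1$ of them, so at least $\varepsilon N/(2K+2)$ nodes have been infected. Since $n/N$ is constant in both constructions, the outbreaks are macroscopic. ∎

## 6 Conclusion and Discussion

For independent admissible links, time averages alone give a guarantee for the exact SIS process. If $R<1/e$, an outbreak from one node has bounded expected duration and total infected time, at every network size and switching speed. The constant cannot be improved when infection rates vary between nodes. Even with homogeneous rates and identically distributed links, the aggregated network can overestimate the safe infection rate by a factor arbitrarily close to $e/2$.

Three questions remain open. First, we have not determined the optimal constant for homogeneous rates within $[1/e,2/e]$. Second, for links that are not admissible, such as nearly periodic ones, Remark 3.3 loses a factor that depends on the switching law. We do not know whether (2) holds for all stationary independent links. Third, (3) is a worst-case condition. It is conservative for networks with large hubs, and for dense networks, where the spectral conditions of [3] can be sharper. It would be useful to have a single condition that is accurate in both the sparse and the dense regime.
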